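# The Price of Not Knowing the Gap in Many-to-One Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for bandit learning in matching markets depend on a preference gap, and the literature uses several. A particularly favorable one is the gap $\Delta$ between each player's optimal stable arm and her next arm. Explore-then-commit algorithms attain it, but they must be told its value. We determine what this knowledge is worth in many-to-one markets with substitutable preferences. With $N$ players, $K\le N$ arms and horizon $T$, the optimal player-optimal stable regret is $\Theta(N\log T/\Delta^2)$ if $\Delta$ is known and $\Theta(NK\log T/\Delta^2)$ if it is not. For general $K$, the optimal bound without knowledge of $\Delta$ is $\Theta(N\min\{N,K\}\log T/\Delta^2+K\log T/\Delta)$. The upper bound comes from one algorithm that competes with every stable matching at the rate given by that matching's own gap. The lower bound needs only one non-responsive arm. If gains in one round may not offset losses in another, it holds even in one-to-one markets.

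## 1 Introduction

In a two-sided market, workers are matched with employers or students with schools, and a good outcome is a stable one (Gale and Shapley 1962). When players must learn their preferences from noisy rewards, the market becomes a multi-player bandit problem. The standard objective is the player-optimal stable regret, which compares each player's reward with what she earns in her best stable matching (Liu, Mania, and Jordan 2020).

Kong and Li (2024) extend this problem to arms with substitutable preferences over groups of players. They also point out that the symbol $\Delta$ stands for different quantities in different bounds. Four of their gaps matter here, each minimized over players:

- $\mathrm{gap}_1$ separates the player-optimal stable arm from the next arm.
- $\mathrm{gap}_2$ does the same for the player-pessimal stable arm.
- $\mathrm{gap}_3$ also counts all gaps above the player-optimal stable arm.
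- $\mathrm{gap}_4$ counts all gaps among the top $N+1$ arms.

In their comparison, every bound for general markets in terms of $\mathrm{gap}_1$ assumes that this gap is known. This raises a question: *how much regret does it cost not to know it?*

The difficulty is that a large $\mathrm{gap}_1$ cannot always be recognized. A player may be nearly indifferent between her stable arm and a slightly better arm. Reversing this one comparison can change everyone's stable arm and make $\mathrm{gap}_1$ tiny. The first market permits almost no harmful exploration, the second requires a great deal of exploration, and the learner cannot tell them apart.

We answer the question up to constant factors. Our probe-or-prune deferred acceptance (PPDA) algorithm explores only through assignments that are harmless whenever the gap is large. We then show that this restriction is forced on every algorithm, and that it can make exploration proceed one player–arm pair at a time. For $K\le N$, not knowing the gap multiplies the optimal regret by $\Theta(K)$. Player-pessimal regret carries no such price. Table 1 places these results among earlier ones.

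| | Regret bound | Setting |
|---|---|---|
| Liu, Mania, and Jordan (2020) | $O(K\log T/\Delta^2)$ ∗ | one-one, known $\Delta$, $\mathrm{gap}_1$ |
| Wang et al. (2022) | $O(K\log T/\Delta^2)$ ∗ | responsive, known $\Delta$, $\mathrm{gap}_1$ |
| Kong and Li (2023) | $O(K\log T/\Delta^2)$ ∗ | one-one, $\mathrm{gap}_4$ |
| Kong, Wang, and Li (2024) | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ ∗ | one-one, $\mathrm{gap}_4$ |
| Kong and Li (2024), AETDA | $O(N\min\{N,K\}C\log T/\Delta^2)$ ∗ | responsive, $\mathrm{gap}_3$ |
| Kong and Li (2024), ODA | $O(NK\log T/\Delta^2)$ | substitutable, $\mathrm{gap}_2$ |
| Proposition 1 | $O(\max\{N,K\}\log T/\Delta^2)$ ∗ | substitutable, known $\Delta$, $\mathrm{gap}_1$ |
| **Theorem 1** | $O(N\min\{N,K\}\log T/\Delta^2+K\log T/\Delta)$ ∗ | substitutable, $\mathrm{gap}_1$ |
| **Theorem 2** | $\Omega(N\min\{N,K\}\log T/\Delta^2)$ ∗ | substitutable, $\mathrm{gap}_1$ |

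*Table 1: A star marks player-optimal regret, and $C$ is the total capacity. The gap is unknown unless stated. Our algorithms are centralized, whereas several of the earlier ones can be decentralized.*

## 2 Related Work

Logarithmic player-optimal regret without a known gap was obtained for general one-to-one markets by Zhang, Wang, and Fang (2022) and Kong and Li (2023). Kong, Wang, and Li (2024) removed $K$ from the leading term. Theorem 1 has the same form as their bound, with the larger $\mathrm{gap}_1$ and for all substitutable markets. Sankararaman, Basu, and Sankararaman (2021) proved an $\Omega(N\log T/\Delta^2)$ lower bound. For substitutable markets, Theorem 2 raises this by a factor of $\min\{N,K\}$.

The closest recent algorithms explore until a matching can be certified. Basu (2025) certifies stability through super-stable matchings and bounds pessimal regret. Athanasopoulos, George, and Dimitrakakis (2026) certify the optimal stable matching. Their gap must resolve every comparison on which that matching depends, so it can be arbitrarily smaller than $\mathrm{gap}_1$. Hosseini, Roy, and Zhang (2024) observe that low regret need not imply stability. Theorem 2 shows that adapting to $\mathrm{gap}_1$ can force instability.

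We borrow two ideas from matching theory. Our proposal routine is Irving's (1994) procedure for super-stability, written in the fixed-point style of Fleiner (2003) and Hatfield and Milgrom (2005). The idea that deleting a futile application helps the players underlies Kesten's (2010) efficiency-adjusted deferred acceptance and the monotonicity axioms of Kojima and Manea (2010). Outside matching, Locatelli and Carpentier (2018) and Hadiji (2019) prove a price for adapting to unknown smoothness in bandits.

## 3 Setting

There are $N$ players and $K$ arms. Player $i$ has distinct unknown means $\mu_{i,a}\in(0,1]$ for the arms $a$, and $\mu_{i,\emptyset}=0$ for being unmatched.

Each arm $a$ has a strict preference over sets of players, and $\mathrm{Ch}_a(S)$ is its favorite subset of $S$. We assume *substitutability*: if $i\in \mathrm{Ch}_a(S)$ and $i\in S'\subseteq S$, then $i\in \mathrm{Ch}_a(S')$. A *responsive* arm is the special case that accepts its highest-ranked applicants up to a capacity. Let $\mathcal A_i=\{a: i\in \mathrm{Ch}_a(\{i\})\}$.

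An assignment $M$ gives each player an option $M_i$, which is an arm or $\emptyset$. We identify $M$ with the set of pairs $(i,M_i)$. It is *feasible* if $\mathrm{Ch}_a(M^{-1}(a))=M^{-1}(a)$ for every arm $a$. A feasible $m$ is *stable* if no pair $(i,a)$ has both $\mu_{i,a}>\mu_{i,m_i}$ and $i\in \mathrm{Ch}_a(m^{-1}(a)\cup\{i\})$. There are stable matchings $\overline m$ and $\underline m$ that are respectively best and worst for all players, and player-proposing deferred acceptance (DA) returns $\overline m$ (Roth and Sotomayor 1990, Chapter 6).

In each round $t\le T$, where $T\ge2$, a platform that knows the choice functions selects a feasible assignment $M(t)$. It observes an independent 1-subgaussian reward with mean $\mu_{i,M_i(t)}$ for each matched player. The *regret* and *shortfall* of player $i$ against a stable matching $m$ are

$$R_i(T;m)=\mathbb E\sum_{t=1}^T\big(\mu_{i,m_i}-\mu_{i,M_i(t)}\big),\qquad R_i^+(T;m)=\mathbb E\sum_{t=1}^T\big(\mu_{i,m_i}-\mu_{i,M_i(t)}\big)^+ .$$

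Clearly $R_i\le R_i^+$. The player-optimal stable regret is $\overline R_i(T)=R_i(T;\overline m)$.

**Definition 1.** The gap of a stable matching $m$ is
$$\Delta(m)=\min\{\mu_{i,m_i}-\mu_{i,a}:\ i\text{ a player},\ a\text{ an arm},\ \mu_{i,a}<\mu_{i,m_i}\},$$
or $1$ if this set is empty. Thus $\mathrm{gap}_1=\Delta(\overline m)$ and $\mathrm{gap}_2=\Delta(\underline m)$.

Let $T_{i,a}$ count the samples of the pair $(i,a)$, and let $L=24\log T$. The interval $I_{i,a}=[\mathrm{LCB}_{i,a},\mathrm{UCB}_{i,a}]$ is the intersection of $[0,1]$ with all intervals $\hat\mu_{i,a}\pm\sqrt{6\log T/T_{i,a}}$ computed so far. It only shrinks, and its width is at most $\sqrt{L/T_{i,a}}$.

By the subgaussian tail bound and a union bound, all intervals always contain their means with probability at least $1-2NK/T^2$. We call this the *good event*. Its complement adds at most $2NK/T$ to any shortfall. The algorithms may act arbitrarily once an interval is empty.

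## 4 Two Cases Where Uniform Exploration Suffices

We first extend the arguments of Liu, Mania, and Jordan (2020) and Basu (2025) to substitutable arms. These serve as baselines.

**Proposition 1.**

*(a) Given a number $\Delta\le\mathrm{gap}_1$, an algorithm achieves $R_i^+(T;\overline m)=O(\max\{N,K\}\log T/\Delta^2)$ for all $i$.*

*(b) Without knowledge of any gap, an algorithm achieves $R_i^+(T;\underline m)=O(\max\{N,K\}\log T/\mathrm{gap}_2^2)$ for all $i$.*

The proof is in Appendix A. In part (b), any certified stable matching meets the benchmark, so the algorithm knows when to stop. The player-optimal benchmark offers no such stopping rule at precision $\mathrm{gap}_1$.

## 5 Probe-or-Prune DA (PPDA) Algorithm

PPDA asks whether the least-sampled pair can be tried without harm. If so, it plays that pair. If not, it deletes the pair for the current iteration and asks again. Two ingredients make this precise.

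**Cautious proposals.** Give the option $\emptyset$ the interval $I_{i,\emptyset}=[r_i,r_i]$, for a threshold $r_i$ defined below. Write $b\rhd_i a$ if $\min I_{i,b}>\max I_{i,a}$. This is a strict partial order on $i$'s options.

Let $G$ be a set of player–arm pairs, and let $G^+$ be $G$ together with all pairs $(i,\emptyset)$. For $X\subseteq G$ and $Y\subseteq G^+$, define

$$\mathrm{prop}(X)=\{(i,a)\in G^+:\ (i,b)\in X\text{ whenever }(i,b)\in G^+\text{ and }b\rhd_i a\},$$
$$\mathrm{rej}(Y)=\{(i,a)\in Y:\ a\ne\emptyset,\ i\notin \mathrm{Ch}_a(\{i':(i',a)\in Y\})\}.$$

In words, a player proposes to an option once everything certainly better has rejected her. Both maps are monotone, the second by substitutability. Iterating $\mathrm{rej}\circ\mathrm{prop}$ from the empty set therefore reaches its least fixed point $Q(G)$. Set $P(G)=\mathrm{prop}(Q(G))$. We call the pairs of $P(G)\setminus Q(G)$ *held*.

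**Thresholds.** Thresholds serve only to remove $K$ from the leading term. Call player $i$ *wide* if $|\mathcal A_i|>N$, and set $r_i=-1$ if she is not wide. For a wide player, define the following:

- $\lambda_i$ is the $(N+1)$-th largest $\mathrm{LCB}_{i,a}$ over $a\in\mathcal A_i$.
- Her *candidates* are the arms $a\in\mathcal A_i$ with $\mathrm{UCB}_{i,a}\ge\lambda_i$.
- Her *level* $n_i$ is the least number in $\{1,2,4,\dots\}$ that exceeds the smallest sample count of a candidate.
- A candidate is *due* if $T_{i,a}<n_i$.
- $\varepsilon_i=\sqrt{2L/n_i}$ and $r_i=\lambda_i+3\varepsilon_i$.

**Algorithm 1 (PPDA).** Repeat the following iteration until round $T$.

1. Update the intervals, thresholds and due arms. Let $G$ be the set of all player–arm pairs.
2. While $G$ is nonempty, let $e$ be a least-sampled pair in $G$. If some feasible assignment $M$ has $e\in M\subseteq P(G)$, keep it and leave the loop. Otherwise delete $e$ from $G$. If $G$ becomes empty, let $M$ leave everyone unmatched.
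3. Go through the wide players with $M_i=\emptyset$. Place each on a due arm that is still empty. If she has no such arm, call her *stuck*.
4. Play the resulting assignment. If some player is stuck, play one more round in which only one stuck player is matched, to one of her due arms.

For responsive arms, the test in Step 2 is a bipartite flow problem, so PPDA runs in polynomial time. For general substitutable arms, we implement it by exhaustive search.

### 5.1 Theoretical Analysis

**Theorem 1.** *In every substitutable market, PPDA satisfies, simultaneously for every stable matching $m$ and every player $i$,*

$$R_i^+(T;m)\le \frac{300\,N\min\{N,K\}\,L}{\Delta(m)^2}+\frac{288\,KL}{\Delta(m)}+\frac{2NK}{T}.$$

The proof is in Appendix B. Taking $m=\overline m$ improves the regret bound of AETDA by a factor of $C$, replaces $\mathrm{gap}_3$ by $\mathrm{gap}_1$, and removes the responsiveness assumption. Taking $m=\underline m$ shows that the same run also meets the bound of ODA. Unlike AETDA, PPDA comes with no incentive guarantee.

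## 6 Lower Bounds

The term $K\log T/\Delta$ is necessary: if all capacities equal $N$, each player faces an ordinary $K$-armed bandit (Lai and Robbins 1985). The next theorem shows that the leading term is necessary too.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $N,K\ge10$, there are substitutable choice functions, all but one of them responsive, such that the following holds for all sufficiently large $T$, with $\delta=T^{-2/5}$. Suppose an algorithm satisfies*

$$\overline R_i(T)\le T^{1/10}/\mathrm{gap}_1^2\quad\text{for all } i \tag{1}$$

*on every instance with unit-variance Gaussian rewards. Then:*

*(a) On some instance with $\mathrm{gap}_1=\delta$, some player has $\overline R_i(T)\ge c\,N\min\{N,K\}\log T/\delta^2$.*

*(b) On some instance with $\mathrm{gap}_1\ge0.3$, the expected number of rounds with an unstable assignment is $(1-o(1))T$.*

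*(c) If (1) is required only on instances with $\mathrm{gap}_1=\delta$, some player still has regret at least $c\,N\log T/\delta^2$ on one of them.*

Condition (1) is weak. For large $T$ it follows from any guarantee of the form $A\log T/\mathrm{gap}_1^2$ with $A$ depending only on $N$ and $K$. So part (a) forces $A=\Omega(N\min\{N,K\})$.

For $K\le N$, part (c) matches Proposition 1(a), and part (a) matches Theorem 1. This gives the price $\Theta(K)$. These statements concern guarantees that hold uniformly over instances, since the hard instance depends on $T$.

**Theorem 3.** *If (1) is assumed for the shortfall $R_i^+(T;\overline m)$, then (a) and (b) hold in a responsive market. This market is one-to-one when $N\le K$.*

Both proofs are in Appendix C. The hard instance has $\Theta(N\min\{N,K\})$ pairs that must each be sampled $\Omega(\log T/\delta^2)$ times. Sampling two of them in the same round harms a group of players who could not afford it if the gap were large. Sampling them one at a time puts the whole cost on a single player. The learner cannot rule out a large gap, because the only test that would do so also harms such a group.

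## 7 Conclusion

Under substitutability, the gap below the optimal stable arm controls regret even when it is unknown. For $K\le N$, not knowing it costs a factor of $\Theta(K)$, and adapting to it can rule out stability. Two questions remain: whether Theorem 1 can be achieved in polynomial time with only oracle access to the choice functions, and whether it can be achieved without a platform.

## Appendix A: Proof of Proposition 1

Work on the good event. Pairs $(i,a)$ with $a\notin\mathcal A_i$ are never matched and never block, so we ignore them. By König's edge-coloring theorem, the other pairs can be covered by $\max\{N,K\}$ one-to-one assignments, all of which are feasible. Call one pass through these assignments a *sweep*. After $\lfloor4L/\Delta^2\rfloor+1$ sweeps, all widths are below $\Delta/2$.

(a) Perform that many sweeps, rank the arms by interval midpoints, and commit to the DA outcome for these rankings. Every arm ranked above $\overline m_i$ is truly better for $i$, so $\overline m$ is stable for the estimated rankings. DA therefore gives $i$ an option ranked at least as high as $\overline m_i$. That option is truly at least as good.

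(b) Sweep until some feasible $M$ passes the following test, and then commit to it. Whenever $a\ne M_i$ and $i\in \mathrm{Ch}_a(M^{-1}(a)\cup\{i\})$, we require $M_i\neq\emptyset$ and $\mathrm{LCB}_{i,M_i}>\mathrm{UCB}_{i,a}$. Any such $M$ is stable, so it has no shortfall against $\underline m$. The matching $\underline m$ passes the test once all widths are below $\mathrm{gap}_2/2$. ∎

## Appendix B: Proof of Theorem 1

Fix a stable matching $m$, write $\Delta=\Delta(m)$ and $D=N\min\{N,K\}$, and work on the good event. Call an iteration *coarse* if Step 2 ends with a pair $e$ that has at most $4L/\Delta^2$ samples. Call it *fine* otherwise.

**Coarse iterations.** Write $e=(i,a)$. Since $e$ lies in a feasible assignment, $a\in\mathcal A_i$. Since $e\in P(G)$ and $\emptyset$ never rejects, $\mathrm{UCB}_{i,a}\ge r_i$. By Lemma 3(b), $e$ belongs to a fixed set of at most $D$ pairs. The iteration samples $e$, so there are at most $D(4L/\Delta^2+1)\le5DL/\Delta^2$ coarse iterations.

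**Fine iterations.** By Lemma 2, a player has no shortfall under the assignment $M$ of Step 2 unless $M_i=\emptyset$, $m_i\neq\emptyset$ and $\mu_{i,m_i}\le r_i+\Delta/2$. These conditions cannot hold when $r_i=-1$. By Lemmas 2 and 3(c), every wide player with $M_i=\emptyset$ satisfies

$$\lambda_i+\Delta\le\mu_{i,m_i}\le\lambda_i+3\varepsilon_i+\Delta/2.$$

Hence $\Delta\le6\varepsilon_i$, which means $n_i\le72L/\Delta^2$. Her candidates have means at least $\lambda_i-\varepsilon_i$ by Lemma 3(a). So her shortfall on any candidate is at most $4\varepsilon_i+\Delta/2\le7\varepsilon_i$.

The candidate set only shrinks and the level only grows. While the level equals $n$, the set of due arms only shrinks, and each arm is sampled as a due arm in at most $n$ iterations. We use this twice.

First, a stuck player has at most $N-1$ due arms, because other players occupy them all. She therefore plays at most $Nn$ solo rounds at level $n$. Sum over the levels $n\le72L/\Delta^2$ and over players, and add one for an iteration cut off by the horizon. Wide players exist only if $K>N$, in which case $D=N^2$. So at most $144DL/\Delta^2+1\le145DL/\Delta^2$ fine iterations have a stuck player.

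Second, in the remaining fine iterations a player has a shortfall only when Step 3 places her. The total is at most

$$\sum_{n=2^s\le72L/\Delta^2}Kn\cdot7\sqrt{2L/n}\ \le\ \frac{84\,KL}{(1-2^{-1/2})\Delta}\ \le\ \frac{288\,KL}{\Delta}.$$

Each coarse iteration, and each fine iteration with a stuck player, costs any player at most $2$. Adding these terms and the contribution $2NK/T$ of the bad event proves the theorem. ∎

**Lemma 1.** *Cautious proposals have the following properties.*

*(a) Shrinking the intervals of the arms can only shrink $P(G)$.*

*(b) Every held pair lies in a feasible assignment contained in $P(G)$.*

*(c) If $e\in G$ is not held, then $P(G\setminus\{e\})\subseteq P(G)$.*

*(d) Suppose $G$ contains all pairs, and the intervals of all arms contain their means and have width below $\Delta/2$. Then every $(i,a)\in P(G)$ with $a\neq\emptyset$ has $\mu_{i,a}\ge\mu_{i,m_i}$. If $(i,\emptyset)\in P(G)$, then $m_i=\emptyset$ or $\mu_{i,m_i}\le r_i+\Delta/2$.*

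*Proof.* Write $P=P(G)$ and $Q=Q(G)$. Since $Q$ is the least fixed point of a monotone map,

$$\mathrm{rej}(\mathrm{prop}(X))\subseteq X\quad\Longrightarrow\quad P\subseteq\mathrm{prop}(X).\tag{2}$$

(a) Smaller intervals add relations to $\rhd_i$. So the new proposal map satisfies $\mathrm{prop}'(Q)\subseteq P$, and $\mathrm{rej}(\mathrm{prop}'(Q))\subseteq Q$. Apply (2) to the new intervals with $X=Q$.

(b) Every player has a held option, namely any $\rhd_i$-maximal option among her pairs in $G^+\setminus Q$. Choose one held option per player, including the given pair. Each arm receives a subset of the players it chose from its proposals. By substitutability, it accepts all of them.

(c) Let $\mathrm{prop}'$ be the proposal map for $G\setminus\{e\}$, and let $X=Q\setminus\{e\}$. We claim that $\mathrm{prop}'(X)\subseteq P\setminus\{e\}$.

Suppose some $(i,a)\in\mathrm{prop}'(X)$ is not in $P$. This requires $e=(i,b)$ with $b\rhd_i a$ and $e\notin Q$. Since $e$ is not held, $e\notin P$. So some $(i,b')\in G^+\setminus Q$ has $b'\rhd_i b$. Then $b'\rhd_i a$ and $(i,b')\neq e$, which contradicts $(i,a)\in\mathrm{prop}'(X)$.

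The claim gives $\mathrm{rej}(\mathrm{prop}'(X))\subseteq X$, and (2) applies.

(d) Let $X=\{(i,a):\mu_{i,a}>\mu_{i,m_i}\}$. If an arm $a$ is worse than $m_i$, it is worse by at least $\Delta$, so $m_i\rhd_i a$. Since $(i,m_i)\notin X$, all player–arm pairs of $\mathrm{prop}(X)$ lie in $X\cup m$.

Consider the proposals that an arm $a$ receives in $X\cup m$. By stability and substitutability, it rejects every proposal from $X$. Its choice is therefore a subset of $m^{-1}(a)$, and it equals $m^{-1}(a)$ because $m$ is feasible. Thus $\mathrm{rej}(\mathrm{prop}(X))\subseteq X$, and (2) gives $P\subseteq\mathrm{prop}(X)$.

This proves the first assertion. If $(i,\emptyset)\in\mathrm{prop}(X)$ and $m_i\ne\emptyset$, then $m_i\rhd_i\emptyset$ must fail. So $\min I_{i,m_i}\le r_i$, which proves the second. ∎

**Lemma 2.** *In a fine iteration, the pairs of the assignment $M$ of Step 2 satisfy the conclusions of Lemma 1(d).*

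*Proof.* Let $G_0\supset G_1\supset\dots\supset G_\ell$ be the successive sets in Step 2, where $G_{j+1}=G_j\setminus\{e_j\}$. Every pair of $G_\ell$ has more than $4L/\Delta^2$ samples, so its interval has width below $\Delta/2$.

For the analysis only, replace the interval of every deleted pair by the single point equal to its true mean. Let $P'$ denote cautious proposals for these intervals. All widths are now below $\Delta/2$, so Lemma 1(d) applies to $P'(G_0)$.

Suppose $e_j$ were held in $G_j$ under the new intervals. By Lemma 1(b) and (a), it would lie in a feasible assignment contained in $P'(G_j)\subseteq P(G_j)$. The algorithm would then not have deleted it. So $e_j$ is not held, and Lemma 1(c) gives $P'(G_{j+1})\subseteq P'(G_j)$.

The two families of intervals agree on $G_\ell$. Therefore $M\subseteq P(G_\ell)=P'(G_\ell)\subseteq P'(G_0)$. ∎

**Lemma 3.**

*(a) The interval of every candidate of a wide player $i$ has width at most $\varepsilon_i$.*

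*(b) If $a\in\mathcal A_i$ and $\mathrm{UCB}_{i,a}\ge r_i$, then $a$ is among $i$'s best $\min\{N,K\}$ arms in $\mathcal A_i$.*

*(c) Every wide player has $\mu_{i,m_i}\ge\lambda_i+\Delta$.*

*Proof.* (a) If $n_i=1$, then $\varepsilon_i\ge1$. Otherwise every candidate has at least $n_i/2$ samples.

(b) This is immediate if $i$ is not wide. For a wide player, let $\theta_i$ be the $(N+1)$-th largest mean in $\mathcal A_i$. Then $\lambda_i\le\theta_i$, so her best $N+1$ arms in $\mathcal A_i$ are candidates. By (a), $\theta_i\le\lambda_i+\varepsilon_i$. An arm with $\mathrm{UCB}_{i,a}\ge r_i$ is also a candidate, so its mean is at least $\lambda_i+2\varepsilon_i>\theta_i$.

(c) By stability, every arm of $\mathcal A_i$ that $i$ prefers to $m_i$ holds another player in $m$. There are at most $N-1$ such arms. So $m_i$ is among her best $N$ arms in $\mathcal A_i$, and $\mu_{i,m_i}\ge\theta_i+\Delta\ge\lambda_i+\Delta$. ∎

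## Appendix C: Proofs of Theorems 2 and 3

In this appendix, constants hidden in $O(\cdot)$ may depend on $N$ and $K$. Those hidden in $\Omega(\cdot)$ are absolute.

### C.1 The market

Let $n=\lfloor(\min\{N,K\}-6)/2\rfloor\ge2$. Let $q=1$ if $N\le K$, and $q=\lfloor(N-n-6)/n\rfloor$ otherwise. Then $nq=\Omega(N)$ and $n^2q=\Omega(N\min\{N,K\})$.

The *core players* are:

- groups $U_1,\dots,U_n$ of size $q$, with union $U$;
- the set $V=\{v_1,\dots,v_n\}$;
- six further players $w,k,y,z,h,h'$.

The *core arms* are $c_1,\dots,c_n$, $b_0,\dots,b_n$, $s$, $d$, $x$ and $x'$. The indices $g,j$ range over $\{1,\dots,n\}$ cyclically, so $b_{n+1}=b_1$ and $v_0=v_n$.

All core arms except $x$ are responsive. Ties within a group are broken in a fixed way, and players who are not shown rank last.

| Arm | Capacity | Ranking |
|---|---|---|
| $c_g$ | $q$ | $U_{g-1},\ y,\ U_g,\ k$ |
| $b_j$ | 1 | $v_{j-1},\ U,\ v_j$ |
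| $b_0$ | 1 | $k,\ V,\ w$ |
| $s$ | 1 | $w,\ k$ |
| $d$ | 2 | $y,\ z$ |
| $x'$ | 1 | $h,\ h'$ |

Arm $x$ ranks the teams $\{h'\}$, $\{z\}$, $\{h,y\}$ in this order, followed by the other players as singleton teams. It accepts exactly the applicants from the best team that has an applicant. This choice function comes from ranking nonempty subsets of teams first by team and then by size, with sets that mix teams ranked below $\emptyset$. It is substitutable, because removing other applicants never introduces a better team.

The **base instance** has the following *listed* means. All other means are distinct numbers in $(0,0.2]$. We take $T$ large enough that $n\delta\le0.05$.

| Player | Listed arms and means |
|---|---|
| $u\in U_g$ | $c_g$: $0.9$; each $b_j$: $0.9-\delta-j\delta/n$; $c_{g+1}$: $0.5$ |
| $v_j$ | $b_j$: $0.9$; $b_0$: $0.9-\delta$; $b_{j+1}$: $0.9-2\delta$ |
| $w$ | $b_0$: $0.9$; $s$: $0.5$ |
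| $k$ | each $c_g$: $0.9-(g-1)\delta$; $s$: $0.7$; $b_0$: $0.5$ |
| $y$ | $x$: $0.9$; $c_1$: $0.7$; $d$: $0.5$ |
| $z$ | $d$: $0.9$; $x$: $0.9-\delta$ |
| $h$ | $x$: $0.9$; $x'$: $0.9-\delta$ |
| $h'$ | $x'$: $0.9$; $x$: $0.9-\delta$ |

Each non-core player lists one non-core arm, with mean $0.9$. If $N\le K$, each has her own arm, of capacity one, which ranks her first. If $N>K$, they share one responsive arm of capacity $N$. Any remaining arms are responsive with capacity one.

We use two kinds of modification of the base instance:

- The **decoy instance** raises $\mu_{z,x}$ to $0.9+\delta$.
- For $u\in U$ and $1\le j\le n$, the **$(u,j)$-instance** raises $\mu_{u,b_j}$ to $0.9+\delta$. This is a change of at most $3\delta$.

Write $\mathbb P_0$, $\mathbb P_1$ and $\mathbb P_{u,j}$ for the laws under the base, decoy and $(u,j)$-instances. Lemma 4 below gives their player-optimal stable matchings.

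### C.2 Proof of Theorem 2

Call a round *safe* if every player in $H=V\cup\{h,h'\}$ is on a listed arm. Let $W$ be the number of unsafe rounds. Safe rounds have two properties.

- **(S1)** Player $z$ is not on $x$. Indeed, $x'$ has one seat, so $h$ or $h'$ is on $x$, and neither is in $z$'s team.
- **(S2)** At most one player outside $V$ is on $b_0,\dots,b_n$, because $V$ fills $n$ of these $n+1$ seats.

**Step 1: the decoy makes unsafe rounds rare.** In the decoy, the optimal stable arm of each player in $H$ has mean at least $0.9-2\delta$. Her regret in a round is thus at least $-2\delta$, and at least $0.7-2\delta$ if she is not on a listed arm. Summing over $H$ and using (1) with $\mathrm{gap}_1\ge0.3$ gives

$$0.7\,\mathbb E_1[W]-2N\delta T\le NT^{1/10}/0.09 .$$

Hence $\mathbb E_1[W]=O(T^{3/5})$.

The base and decoy instances differ only in the pair $(z,x)$, by $2\delta$. By (S1) and Lemma 5,

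$$\mathrm{KL}(\mathbb P_1,\mathbb P_0)\le2\delta^2\,\mathbb E_1[W]=O(T^{-1/5}).$$

Pinsker's and Markov's inequalities now give

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)=O(T^{-1/10}),\qquad \mathbb P_0(W\ge T^{7/10})=O(T^{-1/10}).\tag{3}$$

**Step 2: the base instance must be told apart from each $(u,j)$-instance.** Let $Z$ count the rounds in which $k$ is on a $c$-arm. In all these instances $\mathrm{gap}_1=\delta$, so (1) bounds every regret by $T^{9/10}$.

In the base instance, the players of $U\cup V\cup\{w\}$ have their first choices as optimal stable arms. Their regret in every round is therefore nonnegative. Their number equals the number of seats on the $b$-arms and $c$-arms. Whenever $k$ is on a $c$-arm, one of them is off these arms and loses at least $0.4$. So $\mathbb E_0[Z]=O(T^{9/10})$.

In the $(u,j)$-instance, $k$'s optimal stable arm is a $c$-arm. Her regret in a round is at least $-n\delta$, and at least $0.2-n\delta$ when she is off the $c$-arms. So $0.2\,\mathbb E_{u,j}[T-Z]-n\delta T\le T^{9/10}$. By Markov's inequality,

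$$\mathbb P_0(Z\ge T/2)=O(T^{-1/10}),\qquad\mathbb P_{u,j}(Z<T/2)=O(T^{-1/10}).\tag{4}$$

**Step 3: many samples are needed before many unsafe rounds occur.** Let $\tau$ be the first round at which the number of unsafe rounds is at least $T^{7/10}$, or $T$ if there is no such round. The event $\mathcal E=\{W<T^{7/10},\ Z<T/2\}$ is determined by the history up to $\tau$.

By (3) and (4), for large $T$ we have $\mathbb P_0(\mathcal E)\ge1/2$ and $\mathbb P_{u,j}(\mathcal E)\le T^{-1/12}$. Lemma 5 then gives, again for large $T$,

$$\frac{9\delta^2}{2}\,\mathbb E_0[T_{u,b_j}(\tau)]\ \ge\ \frac{\log T}{24}-\log2\ \ge\ \frac{\log T}{25}.\tag{5}$$

**Step 4: one player pays for these samples.** Sum (5) over the $n^2q$ pairs $(u,b_j)$ with $j\ge1$. Unsafe rounds up to $\tau$ contribute at most $n(T^{7/10}+1)$ samples.

By (S2), a safe round contributes at most one sample. When it does, $w$ is off $b_0$ and loses at least $0.4$. Her regret in every other round is nonnegative. Since $\delta^{-2}=T^{4/5}$, in the base instance

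$$\overline R_w(T)\ge0.4\left(\frac{2n^2q\log T}{225\,\delta^2}-n(T^{7/10}+1)\right)\ge\frac{n^2q\log T}{300\,\delta^2}$$

for large $T$. This proves (a).

For (b), condition (1) implies that in the base instance $w$ is on $b_0$ in $T-O(T^{9/10})$ rounds in expectation. By (3), the same is true in the decoy. There she strictly prefers $b_0$ to her optimal stable arm $s$, so the assignment in each such round is unstable.

For (c), note that (4) uses only instances with $\mathrm{gap}_1=\delta$. It gives (5) with $\tau=T$ and $\mathcal E=\{Z<T/2\}$. In any round, each player of $U$ on a $b$-arm keeps one more player of $V\cup\{w\}$ off the $b$-arms, at a cost of at least $0.4$. So in the base instance, the total regret of these $n+1$ players is $\Omega(n^2q\log T/\delta^2)$. One of them has regret $\Omega(nq\log T/\delta^2)$. ∎

**Lemma 4.** *The player-optimal stable matchings are as follows.*

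*(a) In the base instance, $k$ gets $s$, everyone else gets her first choice, and $\mathrm{gap}_1=\delta$.*

*(b) In the $(u,j)$-instance with $u\in U_g$, player $u$ gets $b_j$, $v_j$ gets $b_0$, $w$ gets $s$, and $k$ gets $c_g$. Everyone else gets her first choice, and $\mathrm{gap}_1=\delta$.*

*(c) In the decoy, everyone gets her worst listed arm, and $\mathrm{gap}_1\ge0.3$.*

*Proof.* For (a), run DA. Every $c$-arm rejects $k$, who then takes $s$. There are no other rejections.

For (b), $u$ displaces $v_j$, who displaces $w$, who takes $s$. Player $k$ goes down her list until she reaches the vacant seat at $c_g$. In both cases the gap can be read from the table.

For (c), let $f$ give everyone her worst listed arm. Every core arm holds its favorite set under $f$, and non-core players have their first choices, so $f$ is stable. Hence $\overline m$ puts everyone on a listed arm.

In DA, $z$ proposes to $x$, which rejects $h$ and $y$. Then $h$ takes $x'$, $h'$ takes $x$, and $z$ takes $d$. The $nq+n+2$ players of $U\cup V\cup\{w,k\}$ list only the $b$-arms, the $c$-arms and $s$. These arms have $nq+n+2$ seats in total, so those players fill them, and $y$ is on $d$.

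Now use the stability of $\overline m$ repeatedly:

1. Since $y$ prefers $c_1$ to $d$, arm $c_1$ holds $U_n$.
2. The players of $U_n$ prefer $c_n$ to $c_1$, so $c_n$ holds $U_{n-1}$. Continuing in this way, each $c_g$ holds $U_{g-1}$.
3. Every player of $U$ now prefers every $b_j$ with $j\ge1$ to her own arm, so $b_j$ holds $v_{j-1}$.
4. The players of $V$ prefer $b_0$ to their own arms, so $b_0$ holds $k$. This leaves $s$ for $w$.

Thus $\overline m=f$. Listed means are at least $0.5$ and unlisted means are at most $0.2$, which gives the gap. ∎

### C.3 Proof of Theorem 3

Remove $z,h,h',x,x'$ from the core, and give $d$ capacity one. Add non-core players and arms as before to reach $N$ and $K$. Player $y$ now lists $d$ with mean $0.9$ and $c_1$ with mean $0.9-\delta$, and the decoy raises $\mu_{y,c_1}$ to $0.9+\delta$. All arms are responsive, and all capacities equal one when $N\le K$.

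Lemma 4 remains valid. In (a) and (b), $y$ takes $d$ immediately. In (c), the same seat count places her on $d$, and the rest of the argument is unchanged.

Call a round safe if every core player is on a listed arm. Then (S2) holds as before. By the seat count, $y$ is not on $c_1$ in a safe round, and this replaces (S1).

In the decoy, every unsafe round gives some player a shortfall of at least $0.3$. The hypothesis on shortfall therefore yields $\mathbb E_1[W]=O(T^{1/10})$, and (3) follows. Since $R_i\le R_i^+$, Steps 2–4 and the proof of (b) apply unchanged. ∎

## Appendix D: Technical Lemma

**Lemma 5** (Gaussian case of Kaufmann, Cappé, and Garivier 2016, Lemma 1). *Let two instances with unit-variance Gaussian rewards differ only in the mean of one pair $e$, by $\eta$. Fix an algorithm, and let $\mathbb P,\mathbb P'$ be the resulting laws. For a stopping time $\tau\le T$, the KL divergence from $\mathbb P$ to $\mathbb P'$, restricted to the history up to $\tau$, equals $\eta^2\,\mathbb E[T_e(\tau)]/2$. Consequently, every event $\mathcal E$ determined by that history satisfies*

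$$\frac{\eta^2}{2}\,\mathbb E[T_e(\tau)]\ \ge\ \mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2 .$$

We apply the lemma by treating the rewards of one round as consecutive pulls of the matched pairs.
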